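# Folding Beyond Finite State-Class Graphs for Non-Preemptive Parametric Time Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic analysis of parametric time Petri nets with inhibitor arcs (PITPNs) relies on folding to terminate. Arias et al. state that their folding terminates if the parametric state-class graph is finite. We refute this with a two-transition net, and give a folding procedure for which it holds. On non-preemptive nets, which include all nets without inhibitor arcs, the guarantee is stronger: the procedure terminates if and only if the parameter valuations induce finitely many languages of firing sequences, all regular. It thus finds a finite graph of the firing sequences and their parameter constraints whenever one exists, even when there are infinitely many state classes or markings. The main step is an algorithm that computes all valuations under which a non-preemptive net has a given regular language. With preemption, no procedure has the stronger guarantee. Our methods start from a fixed initial marking and do not preserve clock values. We show that reachability of constraints on clocks and parameters is undecidable even for PITPNs with a finite state-class graph.

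## 1 Introduction

The firing bounds of a PITPN may depend on unknown parameters, and parameter synthesis asks for the values under which the net satisfies a property. Synthesis is undecidable in general, so a central question about any exact method is when it terminates.

The standard method explores parametric state classes [3]. Arias et al. [1] instead use clocks and rewriting modulo SMT. They define a folding relation that coincides with inclusion of symbolic states [1, Theorem 5], and conclude that their search terminates on every net with a finite state-class graph [1, Corollary 1]. The journal version [2] announces the same guarantee. Two problems remain:

- The conclusion is false as stated in [1], because clocks record information that state classes forget.
- State classes themselves record information that may never affect a firing. A net can have the same four-state behavior for all valuations, while no finite set of its classes covers the others.

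Section 3 addresses the first problem. It gives a counterexample, and a test on clock constraints that coincides with inclusion of state classes.

Sections 4 and 5 address the second problem for *non-preemptive* nets, in which, roughly, no clock is suspended and later resumed. Section 4 computes the exact set of valuations that produce a given regular language. The trace-preserving methods of [4, 5] are only semi-algorithms. Section 5 uses this algorithm to certify conjectured foldings and states the main result, Theorem 3. The resulting procedure terminates on every PITPN with a finite state-class graph. On a non-preemptive net, it terminates as soon as *any* finite graph represents the firing sequences and their parameter constraints exactly.

Section 6 derives synthesis algorithms, and proves that neither non-preemption nor the loss of clock values can simply be dispensed with. Proofs are in Appendix A.

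## 2 Preliminaries

This section fixes the semantics of nets and recalls the results we use.

A subset of $\mathbb R^n$ is *definable* if it is a Boolean combination of rational linear inequalities. Definable sets are effectively closed under rational linear images, their inclusion is decidable, and every nonempty one has a rational point.

### 2.1 Nets and Their Languages

A PITPN has finite sets $P$, $T$ and $\Lambda$ of places, transitions and parameters, and an initial marking $M_0\in\mathbb N^P$. Each transition $t$ has input, output and inhibitor vectors ${}^\bullet t,t^\bullet,{}^\circ t\in\mathbb N^P$, and an interval $J(t)=[a_t,b_t]$. The bounds are rational affine functions of the parameters, except that $b_t$ may be $\infty$. Valuations $\pi$ range over a nonempty definable set $K_0\subseteq\mathbb R_{\ge0}^\Lambda$ on which $0\le a_t\le b_t$.

In a marking $M$, a transition $t$ is *enabled* if ${}^\bullet t\le M$, and *inhibited* if $M(p)\ge{}^\circ t(p)>0$ for some $p$. It is *active* if it is enabled and not inhibited. Firing $t$ in $M$ *resets* $u$ if $u=t$ or ${}^\bullet u\not\le M-{}^\bullet t$.

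We use the clock semantics of [1]. Given $\pi$, a state is a pair $(M,x)$ with $x\in\mathbb R_{\ge0}^T$, and runs start in $(M_0,0)$. A step has two parts:

1. Some $\delta\ge0$ is added to the clocks of all active transitions, keeping $x_u\le b_u$ for each $u$.
2. An active $t$ with $x_t\ge a_t$ fires. The marking becomes $M-{}^\bullet t+t^\bullet$, and the clocks of the reset transitions become $0$.

The *language* $L(\pi)\subseteq T^*$ consists of the sequences fired by finite runs. For $w=t_1\cdots t_n$, put $M_i=M_{i-1}-{}^\bullet t_i+t_i^\bullet$ and $M_w=M_n$. The word is *admissible* if each $t_i$ is active in $M_{i-1}$.

### 2.2 Symbolic States and State Classes

Let $Z_w$ be the set of pairs $(\pi,x)$ such that a run under $\pi$ fires $w$ and ends with clocks $x$. Let
$$K_w=\{\pi\in K_0: w\in L(\pi)\}.$$
Both sets are effectively definable, and the section of $Z_w$ at any $\pi$ is a closed convex polyhedron. We call $w$ *feasible* if $K_w\ne\emptyset$. The folding of [1] compares symbolic states such as $(M_w,Z_w)$ by inclusion.

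The *state class* of $w$ is a pair $(M_w,D_w)$ [3]. The set $D_w$ consists of pairs $(\pi,\theta)$, with one firing delay $\theta_u$ per enabled transition. Initially, $\pi\in K_0$ and $\theta_u\in J(u)$. For an active $t$, the set $D_{wt}$ is obtained from $D_w$ as follows:

1. Keep the points with $\theta_t\le\theta_u$ for all active $u$.
2. Subtract $\theta_t$ from the active coordinates.
3. Drop the coordinates of reset transitions, and give each newly enabled $u$ a coordinate ranging over $J(u)$.

The *state-class graph is finite* if only finitely many distinct nonempty classes arise.

### 2.3 Distance Automata

A *distance automaton* is a nondeterministic finite automaton with transition costs in $\mathbb N$. It is *limited* if, for some $N$, every accepted word has an accepting run of total cost at most $N$. Hashiguchi's theorem [10] states that limitedness is decidable.

We also use three classical facts:

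- Every upward-closed subset of $\mathbb N^m$ is the upward closure ${\uparrow}F$ of a finite set $F$ (Dickson).
- The letter counts of a regular language are effectively Presburger-definable (Parikh).
- A timed automaton with rational constants has a regular untimed language [17].

## 3 Folding and State Classes

This section compares the two kinds of symbolic state, for arbitrary PITPNs.

### 3.1 Inclusion Does Not Ensure Termination

**Example 1.** Places $p$ and $q$ hold one token each, and $0\le\lambda\le1$. The transitions are
$$t_1:p\to p\ \ [0,\lambda],\qquad t_2:q\to\emptyset\ \ [0,1].$$
There are two state classes. The first has marking $p+q$ and domain $\theta_1\in[0,\lambda]$, $\theta_2\in[0,1]$. The second has marking $p$ and domain $\theta_1\in[0,\lambda]$. Neither constrains $\lambda$ further.

For each $n\ge1$, the point $\lambda=1/n$, $x_1=0$, $x_2=1$ belongs to $Z_{t_1^n}$. However, every state reached by $t_1^m$, with or without a further delay, satisfies $x_2-x_1\le m\lambda$. No finite set of reachable symbolic states therefore covers all reachable states. The search of [1] does not terminate, which refutes [1, Corollary 1].

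### 3.2 Subsumption of Firing Intervals

The following relation adapts the LU-simulation of timed automata [11, 12]. It can be decided by quantifier elimination.

**Definition 1.** For feasible $w$ and $v$, write $w\sqsubseteq v$ if $M_w=M_v$ and, for every $(\pi,x)\in Z_w$, there is $(\pi,z)\in Z_v$ such that for all $u$,
$$z_u\ge\min(x_u,a_u),\qquad\text{and}\qquad z_u\le x_u\ \text{ if } b_u\neq\infty .$$

**Theorem 1 (Soundness and Completeness).** *For feasible words of any PITPN, $w\sqsubseteq v$ holds iff $M_w=M_v$ and $D_w\subseteq D_v$.*

The *$\sqsubseteq$-search* explores feasible words breadth-first. It discards $w$ if $w\sqsubseteq v$ for a word $v$ already kept.

**Corollary 1.** *For any PITPN, the valuations reaching a marking $M$ form the union of the sets $K_v$ with $v$ kept and $M_v=M$. The $\sqsubseteq$-search terminates if the state-class graph is finite, and also if the search of [1] exhausts its state space.*

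This restores the guarantee of [1]. Going further requires a different idea.

**Example 2.** Places $p,q,s$ hold one token each, $r$ is empty, and $0\le\lambda\le1$.

| Transition | Effect | Interval |
|---|---|---|
| poll | $p\to p$ | $[0,\lambda]$ |
| out | $q\to r$ | $[0,1]$ |
| stop | $p+r\to\emptyset$ | $[0,0]$ |
| job | $s\to\emptyset$ | $[2,3]$ |

At most one time unit passes before stop fires. Hence, for every $\lambda$, the language is the set of prefixes of $\text{poll}^*\ \text{out}\ \text{poll}^*\ \text{stop}\ \text{job}$.

After $\text{poll}^n$, the least value of $\theta_{\text{job}}$ is $2-\min(1,n\lambda)$. A point with $\lambda=1/n$ and $\theta_{\text{job}}=1$ thus first occurs after $n$ polls. No finite union of classes covers the others, so exploration diverges even with inclusion tests and exact merging.

## 4 Synthesizing the Valuations with a Given Language

This section shows how to check a conjectured language for all valuations at once, without computing the reachable states.

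**Definition 2.** An admissible word *resumes* $u$ if there are $i<j<k$ such that $u$ is active in $M_i$ and $M_k$, is inactive in $M_j$, and is reset by none of the steps $i+1,\dots,k$.

- An admissible word is *non-preemptive* if it resumes only transitions with interval $[0,0]$ or $[0,\infty)$.
- A *non-preemptive language* is a nonempty prefix-closed set of such words.
- A net is *non-preemptive* if all its feasible words are.

A net is non-preemptive if it has no inhibitor arcs, or if they lead only to transitions with interval $[0,0]$ or $[0,\infty)$.

For $L\subseteq T^*$, let
$$\mathrm{Same}(L)=\{\pi\in K_0:L(\pi)=L\}.$$

**Theorem 2.** *Given a PITPN and a regular language $L$, it is decidable whether $L$ is non-preemptive. If it is, then $\mathrm{Same}(L)$ is definable and computable.*

Neither the markings nor the parameters need to be bounded. The difficult part is to exclude the valuations that permit a word outside $L$.

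**Example 3.** Change the interval of $t_2$ in Example 1 to $[1,\infty)$, and take $L=t_1^*$. The word $t_1^nt_2$ is possible iff $(n+1)\lambda\ge1$. Thus $\mathrm{Same}(L)=\{0\}$, but no finite set of forbidden words shows this.

The proof represents the cycles of timing constraints of a word as the runs of a weighted automaton. In a time Petri net, an active transition can be kept from firing *immediately* only by its own lower bound. As a consequence, for valuations that permit all of $L$, the automaton for the minimal forbidden words has no negative cycle. The next result then applies.

An automaton is *trim* if every state lies on an accepting run. A path with total weight $v\in\mathbb Z^d$ has *value* $v\cdot y$ at $y\in\mathbb R^d$.

**Proposition 1.** *Let $\mathcal A$ be a trim finite automaton with weights in $\mathbb Z^d$, one initial state and one final state. Let $\Gamma$ be the set of $y$ at which all cycles have nonnegative value. Then the following set is definable and computable:*
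$$H(\mathcal A)=\{y\in\Gamma:\text{for some accepted word, all accepting runs have value}\ge0\text{ at }y\}.$$

## 5 A Folding Method Based on Lookahead

This section turns Theorem 2 into a folding procedure. We first say what the procedure should produce.

**Definition 3.** An *exact graph* is a finite deterministic partial automaton over $T$, with all nodes reachable and labeled by sets of valuations, such that:

- a word can be read from the root iff it is feasible;
- every feasible $w$ leads to a node labeled $K_w$.

A finite state-class graph gives an exact graph, by projecting each class onto the parameters.

We use two decidable equivalences on feasible words:
$$w\simeq v\iff w\sqsubseteq v\text{ and }v\sqsubseteq w,$$
$$w\approx_k v\iff K_{wu}=K_{vu}\text{ for all }u\in T^*\text{ with }|u|\le k.$$
The second is a parametric form of the $k$-tails equivalence [14]. Folding with it can be wrong, so its result has to be checked.

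For an equivalence $\sim$, the routine $\mathrm{Explore}(\sim,k)$ builds a graph breadth-first from the empty word. Its nodes are words $v$, labeled $K_v$. For each node $v$ and each feasible $vt$, it draws a $t$-edge to a node equivalent to $vt$, creating the node $vt$ if there is none. It fails if it needs more than $k$ nodes.

The *cells* of such a graph are the classes of valuations in $K_0$ that belong to the same labels. They are definable and finite in number. For a cell $A$, let $L_A$ be the regular set of words leading to a node whose label contains $A$.

**Procedure Fold.** For $k=1,2,\dots$:

1. If $\mathrm{Explore}(\simeq,k)$ succeeds, accept its graph.
2. Otherwise, run $\mathrm{Explore}(\approx_k,k)$. If it succeeds, accept its graph provided that, for every cell $A$, the language $L_A$ is non-preemptive and $A\subseteq\mathrm{Same}(L_A)$.

Return the first accepted graph, minimized as a Moore machine.

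Each round is effective by Theorem 2. The procedure does not need to know whether the net is non-preemptive.

**Theorem 3 (Correctness and Termination).**

1. *For every PITPN, any graph returned by Fold is exact, and no exact graph has fewer nodes.*
2. *Fold terminates on every PITPN with a finite state-class graph.*
3. *For a non-preemptive PITPN, the following are equivalent:*
   - *(a) Fold terminates;*
   - *(b) the net has an exact graph;*
   - *(c) $\{L(\pi):\pi\in K_0\}$ is a finite family of regular languages.*
4. *A non-preemptive PITPN satisfies these conditions if its feasible words yield only finitely many pairs $(M_w,K_w)$.*

By part 3, no procedure that produces exact graphs terminates on more non-preemptive nets. By part 4, it suffices that the classes have finitely many projections onto markings and parameters.

**Example 4.** On Example 2, Fold returns a graph with four nodes, although the state-class graph is infinite. Adding an output place that counts the polls makes the net unbounded, and Fold returns the same graph.

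A subsumption search can terminate on a net with infinitely many languages. For marking reachability, one should therefore run Fold and the $\sqsubseteq$-search in parallel. This combination terminates whenever the search of [1] exhausts its state space, and in all the cases of Theorem 3.

## 6 Parameter Synthesis and Its Limits

This section describes what exact graphs provide, and why the restrictions above are needed.

### 6.1 Synthesis from Exact Graphs

**Corollary 2.** *Given a PITPN and an exact graph for it, one can compute the set of valuations under which:*

1. *some, or every, reachable marking satisfies a given Presburger formula;*
2. *every infinite run, including Zeno runs, satisfies a given LTL formula over transition names and atoms $M(p)\ge c$.*

The next result needs no finiteness assumption on the valuations other than $\pi_0$.

**Corollary 3.** *Let a non-preemptive PITPN have finitely many reachable markings under a rational valuation $\pi_0\in K_0$. Then $\{\pi\in K_0:L(\pi)=L(\pi_0)\}$ is definable and computable. In particular, it is decidable whether another valuation has the same language.*

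### 6.2 Preemption and Clock Predicates

A net is *1-safe* if no place ever holds more than one token.

**Theorem 4.**

1. *No procedure for the question "can a given transition fire?" is both always correct and terminating on all 1-safe, parameter-free PITPNs with a regular language.*
2. *For 1-safe PITPNs with a finite state-class graph, it is undecidable whether some valuation and reachable state satisfy a given linear constraint on the marking, clocks and parameters.*

By part 1, no procedure extends parts 3 and 4 of Theorem 3 to all PITPNs. By part 2, no effective folding has the termination guarantee stated in [1] while answering all linear reachability queries involving clocks.

## 7 Related Work

**Folding and zone abstractions.** The closest work is [1, 2]. Escobar et al. [9] extend folding to narrowing with delayed constraints, still by inclusion. For parametric timed automata, termination has been improved by convex merging [8] and by extrapolating large clock values [6]. Neither idea helps in Example 2, where finite unions do not suffice and no clock exceeds the largest constant. André, Lime and Roux [7] obtain termination for bounded parameters, with completeness guaranteed on integer valuations. Our results are exact on real valuations.

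**Language preservation.** The inverse method for PITPNs appears in [4]. André, Lime and Markey [5] prove language preservation undecidable for parametric timed automata, and give a semi-algorithm that is complete for deterministic ones when it terminates. Akshay et al. [15] study robustness of time Petri nets under a single enlargement parameter.

Theorem 2 fails even for deterministic parametric timed automata. Take a loop $a$ with guard $y=\lambda$ that resets $y$, and an exit with guard $x=1\wedge y=0$. The language is $a^*$ iff $1$ is not an integer multiple of $\lambda$, which is not a definable condition.

**Techniques.** Encoding paths of difference constraints by weighted automata follows Bozga, Iosif and Lakhnech [13]. The reweighting in Proposition 1 is Johnson's [19], and its search for finite bases is in the spirit of Valk and Jantzen [20]. Limitedness was applied to the sampling of timed automata in [18]. Reachability in bounded stopwatch nets is known to be undecidable [16], and Theorem 4(1) shows that a regular language does not help. Its proof reads clocks by the usual wrapping technique [21].

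## 8 Concluding Remarks

We have given a folding procedure that terminates on all PITPNs with a finite state-class graph, and on all non-preemptive PITPNs that have an exact graph. It rests on the computability of the valuations that produce a given non-preemptive regular language.

We have not implemented the procedure, and our proof gives no complexity bound. Parametric initial markings are not treated.

## A Proofs of the Results

### A.1 Proof of Theorem 1 and Corollary 1

Fix $\pi$. For a reachable state $(M,x)$, define the nonempty set
$$\mathrm{Box}(x)=\prod_{u\text{ enabled in }M}[\max(0,a_u-x_u),\ b_u-x_u].$$

**Lemma 1.** *$(\pi,\theta)\in D_w$ iff $\theta\in\mathrm{Box}(x)$ for some $(\pi,x)\in Z_w$.*

*Proof.* We use induction on $w$. The claim is immediate for the empty word.

Let $t$ be active and $\delta\ge0$. The set $\mathrm{Box}(x)$ has a point with $\theta_t=\delta\le\theta_u$ for all active $u$ iff $x_t+\delta\ge a_t$ and $x_u+\delta\le b_u$ for all active $u$. These are the conditions for firing $t$ after delay $\delta$.

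Over these points, the differences $\theta_u-\delta$ for active $u\ne t$ range independently over $[\max(0,a_u-x_u-\delta),\,b_u-x_u-\delta]$. Inhibited coordinates are unchanged, and new coordinates range over $J(u)$. The result is the box of the successor state. Now take the union over $x$ and $\delta$. ∎

**Theorem 1.** Disabled transitions have clock $0$, so we ignore their coordinates. The inequalities of Definition 1 say exactly that $\mathrm{Box}(x)\subseteq\mathrm{Box}(z)$. Lemma 1 therefore gives the forward implication.

Conversely, suppose $M_w=M_v$ and $D_w\subseteq D_v$. Fix $(\pi,x)\in Z_w$ and put $m_u=\min(x_u,a_u)$. Let $Z$ be the section of $Z_v$ at $\pi$, which is nonempty by Lemma 1. Let $Q$ be the product of the intervals $[m_u,x_u]$ for finite $b_u$ and $[m_u,\infty)$ otherwise. We must show that $Q\cap Z\neq\emptyset$.

If these closed polyhedra were disjoint, some vector $c$ would satisfy
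$$\sup_{q\in Q}c\cdot q<\inf_{z\in Z}c\cdot z .$$
The supremum is finite, so $c_u>0$ implies $b_u\ne\infty$. Define $\theta_u=b_u-x_u$ if $c_u>0$, and $\theta_u=a_u-m_u$ otherwise.

Then $\theta\in\mathrm{Box}(x)$, so $\theta\in\mathrm{Box}(z)$ for some $z\in Z$. This forces $z_u\le x_u$ when $c_u>0$, and $z_u\ge m_u$ otherwise. Hence
$$c\cdot z\le\sum_{c_u>0}c_ux_u+\sum_{c_u\le0}c_um_u=\sup_{q\in Q}c\cdot q,$$
a contradiction. ∎

**Corollary 1.** The successor operation on classes is monotone. By Theorem 1, if $w\sqsubseteq v$ and $wt$ is feasible, then $vt$ is feasible and $wt\sqsubseteq vt$. By induction, every feasible $w$ satisfies $w\sqsubseteq v$ for some kept $v$ with $|v|\le|w|$. Since then $K_w\subseteq K_v$, the first claim follows.

Suppose a finite set $V$ of words subsumes every feasible word. Then no word longer than all members of $V$ is kept, and the search terminates. If there are finitely many classes, take one word per class as $V$. If the search of [1] is exhausted, every $Z_w$ is included in a visited state with the same marking, and the words of the visited states form such a $V$. ∎

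### A.2 Proof of Proposition 1

**Reduction to nonnegative weights.** The cone $\Gamma$ is defined by the finitely many simple cycles. Compute integer vectors $r_1,\dots,r_m$ that generate it.

Let $\iota$ and $f$ be the initial and final states. Let $h_j(q)$ be the least value at $r_j$ of a path from $\iota$ to $q$. No cycle is negative at $r_j$, so this is a computable integer, and $h_j(\iota)=0$. Replace the weight $v$ of each transition $q\to q'$ by
$$\big(h_j(q)+v\cdot r_j-h_j(q')\big)_{j\le m}\in\mathbb N^m .$$

Write $n(\rho)$ for the new weight of an accepting run $\rho$, and put $c_j=-h_j(f)$. The original value of $\rho$ at $\sum_j\alpha_jr_j$ is $\alpha\cdot n(\rho)-\alpha\cdot c$.

Say that an accepted word *witnesses* $\alpha\ge0$ if all its accepting runs satisfy $\alpha\cdot n(\rho)\ge\alpha\cdot c$. Then $H(\mathcal A)$ is a linear image of the set of witnessed vectors. The zero vector is witnessed. We treat each nonempty support separately, deleting the other coordinates. It thus suffices to compute
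$$W=\{\alpha\in\mathbb R_{>0}^m:\alpha\text{ is witnessed}\}.$$

For a finite, possibly empty, set $F\subseteq\mathbb N^m$, let
$$W_F=\{\alpha\in\mathbb R_{>0}^m:\alpha\cdot e\ge\alpha\cdot c\text{ for all }e\in F\}.$$
We need two notions.

- $F$ *covers* an accepted word $w$ if, for each $e\in F$, some accepting run on $w$ has $n(\rho)\le e$.
- $F$ is *approachable* if, for every $N$, there is an accepted word all of whose accepting runs satisfy $n(\rho)\in{\uparrow}F$ or $\|n(\rho)\|_1>N$.

**Claim 1.** *If a family $\mathcal F$ of approachable sets covers all accepted words, then $W=\bigcup_{F\in\mathcal F}W_F$.*

Suppose $w$ witnesses $\alpha$ and $F$ covers $w$. For each $e\in F$, some run satisfies $\alpha\cdot e\ge\alpha\cdot n(\rho)\ge\alpha\cdot c$. Hence $\alpha\in W_F$.

Conversely, let $\alpha\in W_F$ with $F$ approachable. Choose $N$ with $N\min_j\alpha_j\ge\alpha\cdot c$. The word provided for this $N$ witnesses $\alpha$.

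**Claim 2.** *Approachability is decidable, and the words covered by $F$ form an effectively regular set.*

A finite automaton can track $n(\rho)$ with each coordinate capped at one more than the largest entry in $F$. This suffices to test $n(\rho)\le e$ for $e\in F$, and to test $n(\rho)\in{\uparrow}F$. The covered words therefore form a finite intersection of regular languages.

We also obtain a distance automaton $\mathcal A_F$ whose accepting runs are those of $\mathcal A$ with $n(\rho)\notin{\uparrow}F$, at cost $\|n(\rho)\|_1$. By definition, $F$ is *not* approachable iff $\mathcal A_F$ accepts the same language as $\mathcal A$ and is limited. This is decidable by Hashiguchi's theorem.

**Claim 3.** *For some $k$, the approachable subsets of $\{0,\dots,k\}^m$ cover all accepted words.*

Otherwise, choose for each $k$ an accepted word $w_k$ that none of these sets covers. Let $S_k$ be the upward closure of the weights of its accepting runs. By diagonalization, pass to a subsequence along which, for each $e\in\mathbb N^m$, the truth of $e\in S_k$ is eventually constant.

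The vectors that eventually belong to $S_k$ form an upward-closed set. By Dickson's lemma, it equals ${\uparrow}F$ for a finite $F$. For each $N$, the sets $S_k$ and ${\uparrow}F$ eventually agree on the finitely many vectors of norm at most $N$. Hence $F$ is approachable.

For large $k$ in the subsequence, we also have $F\subseteq S_k$ and $F\subseteq\{0,\dots,k\}^m$. So $F$ covers $w_k$, a contradiction.

To compute $W$, try $k=0,1,\dots$ until the property in Claim 3 holds. Claim 2 makes each test effective, and Claim 1 then gives $W$. ∎

### A.3 Proof of Theorem 2

Let $h\ge1$ bound all arc weights.

**Lemma 2.** *Let $L$ be regular, nonempty and prefix-closed. It is decidable whether all its words are admissible. If they are, then for every $c\ge3h$ one can construct a deterministic automaton for $L$ whose state after $w\in L$ determines $\min(M_w(p),c)$ for every place $p$.*

*Proof.* Take a trim deterministic automaton for $L$, with $s$ states. If a simple cycle decreases some place, pumping it gives an inadmissible word in $L$.

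Otherwise, no path decreases any place by more than $sh$. Track each token count exactly until it exceeds $c+sh$. From then on it stays above $c$, and we record only this fact. Counts never fall below $-sh$, so the automaton is finite. Its states determine the active transitions, so admissibility can be checked. ∎

With $c=3h$, the automaton also determines which transitions the next firing resets, and which are active afterwards. Resumption can then be detected with finite memory. Nonemptiness and prefix-closure are decidable, so the first assertion of Theorem 2 follows.

Let $w=t_1\cdots t_n$ be admissible. Say that $u$ *starts* at position $j$ if it is active in $M_j$ and either $j=0$, or step $j$ resets $u$, or $u$ is inactive in $M_{j-1}$. For $u$ active in $M_{i-1}$, let $s_i(u)$ be the last position before $i$ at which $u$ starts.

Consider the following system $\Sigma_w$ on dates $\tau_0,\dots,\tau_n$, for $1\le i\le n$:
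$$\tau_{i-1}-\tau_i\le0,\qquad \tau_{s_i(t_i)}-\tau_i\le-a_{t_i},\qquad \tau_i-\tau_{s_i(u)}\le b_u .$$
In the last inequality, $u$ ranges over the transitions active in $M_{i-1}$ with $b_u\neq\infty$.

**Lemma 3.** *If $w$ is admissible and its proper prefixes are non-preemptive, then $w\in L(\pi)$ iff $\Sigma_w$ is solvable under $\pi$.*

*Proof.* Take $\tau_i-\tau_{i-1}$ as the delays. Suppose $u$ is not resumed before step $i$ and is active in $M_{i-1}$. Its clock is $0$ at position $s_i(u)$ and runs from then on, so it equals $\tau_i-\tau_{s_i(u)}$ when step $i$ fires. The inequalities for $u$ are thus those of the semantics.

A transition with interval $[0,\infty)$ imposes no restriction in either formulation. One with interval $[0,0]$ requires, in both, that all delays during which it is active be zero. ∎

Multiplying all bounds by a common denominator changes no language. We may therefore write each finite bound as $v\cdot\hat\pi$, where $v\in\mathbb Z^d$ and $\hat\pi=(\pi,1)$.

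Represent each inequality $\tau_i-\tau_j\le v\cdot\hat\pi$ by an edge $j\to i$ of weight $v$. A *packing* of $w$ is a possibly empty set of edges in which every vertex has equal in-degree and out-degree, at most one. It is thus a disjoint union of simple cycles. A system of difference constraints is solvable iff it has no negative cycle, so
$$\Sigma_w\text{ is solvable under }\pi\iff\text{every packing of }w\text{ has value}\ge0\text{ at }\hat\pi. \tag{1}$$

From now on, $L$ is regular and non-preemptive. Its *frontier* is
$$\partial L=\{wt: w\in L,\ t\text{ active in }M_w,\ wt\notin L\},$$
which is regular by Lemma 2. Lemma 3 applies to all words of $L\cup\partial L$.

**Lemma 4.** *For $X\in\{L,\partial L\}$, one can construct a weighted automaton $\mathcal A_X$ accepting the nonempty words of $X$, such that the weights of its accepting runs on $w$ are exactly the weights of the packings of $w$.*

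*Proof.* After $i$ letters, call the vertices $i$ and $s_{i+1}(u)$, for $u$ active in $M_i$, *live*. There are at most $|T|+1$ of them. Edges created by later steps touch no other vertex in $\{0,\dots,i\}$.

The automaton stores the state of the automaton of Lemma 2, which live vertices coincide, and their degrees in the edges chosen so far. On reading a letter, it chooses a subset of the edges created by that step, and takes their total weight as the weight of the transition. It checks that degrees stay at most one, and that every vertex ceasing to be live is balanced.

It may also guess that the letter is the last. It then enters its unique final state, provided the word is in $X$ and all remaining vertices are balanced. Accepting runs correspond to packings, and the empty packing always exists. ∎

We trim both automata.

**Lemma 5.** *If $w\in L\cap L(\pi)$ and $t$ is active in $M_w$, then every packing of $wt$ has value at least $-a_t$ at $\hat\pi$.*

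*Proof.* Let $n=|w|$. Extend a solution of $\Sigma_w$ by $\tau_{n+1}=\tau_n$.

Consider a new upper-bound inequality, for a transition $u$. Either $s_{n+1}(u)=n$ and it reads $0\le b_u$, or $s_{n+1}(u)=s_n(u)$ and it repeats an inequality of step $n$. In both cases it holds.

So $\Sigma_{wt}$ becomes solvable when the bound $-a_t$ of its last step is replaced by $0$. After this change, all packings have nonnegative value. A packing uses the changed edge at most once, which gives the claim. ∎

**Theorem 2.** Let $C=\{\pi\in K_0:L\subseteq L(\pi)\}$. By (1) and Lemmas 3 and 4, a valuation $\pi\in K_0$ lies in $C$ iff all accepting runs of $\mathcal A_L$ are nonnegative at $\hat\pi$.

This holds iff all simple accepting paths and all simple cycles are nonnegative. Indeed, a negative cycle of a trim automaton can be pumped, and every accepting run decomposes into a simple path and simple cycles. So $C$ is definable and computable. If $\partial L$ is empty, then $\mathrm{Same}(L)=C$.

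Otherwise, let $\pi\in C$. By Lemma 5, all accepting runs of $\mathcal A_{\partial L}$ have value at least $-\max_ta_t$ at $\hat\pi$. By pumping, no cycle is negative, so $\hat\pi$ lies in the cone $\Gamma$ of $\mathcal A_{\partial L}$.

A shortest word of $L(\pi)\setminus L$, if there is one, belongs to $\partial L$. By (1) and Lemmas 3 and 4, such a word exists iff $\hat\pi\in H(\mathcal A_{\partial L})$. Therefore
$$\mathrm{Same}(L)=\{\pi\in C:\hat\pi\notin H(\mathcal A_{\partial L})\},$$
which is definable and computable by Proposition 1. ∎

### A.4 Proof of Theorem 3

Call an equivalence $\sim$ on feasible words *stable* if $w\sim v$ implies that $K_w=K_v$, that $K_{wt}=K_{vt}$ for all $t$, and that $wt\sim vt$ when these words are feasible.

If $\sim$ is stable and $\mathrm{Explore}(\sim,k)$ succeeds, then by induction exactly the feasible words can be read, and each leads to its representative. The graph is therefore exact. Nodes are pairwise inequivalent, so the routine succeeds if $\sim$ has at most $k$ classes.

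By Theorem 1, $\simeq$ is equality of state classes, so it is stable. Define $w\approx v$ by $K_{wu}=K_{vu}$ for all $u\in T^*$. This equivalence is also stable.

**Part 1.** A graph accepted in step 1 is exact by stability. For a graph accepted in step 2, we have $L(\pi)=L_A$ for each cell $A$ and each $\pi\in A$. So $\pi\in K_w$ iff $w$ leads to a node whose label contains $\pi$. Labels are nonempty, so the graph is exact.

In any exact graph, words leading to the same node are $\approx$-equivalent. Minimization leaves one node per $\approx$-class, which is therefore the minimum.

**Part 2.** Step 1 succeeds once $k$ reaches the number of state classes.

**Part 3.** Part 1 gives (a)⇒(b). For (b)⇒(c), each $L(\pi)$ is one of the languages $L_A$ of an exact graph.

For (c)⇒(b), take the product of complete deterministic automata for the finitely many languages. The state reached by $w$ determines which of them contain $w$, and hence determines $K_w$. Keep the states reached by feasible words, and label them accordingly.

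For (b)⇒(a), take an exact graph with $n$ nodes, and complete it with a sink labeled $\emptyset$. Partition refinement on its $n+1$ states stabilizes within $n$ rounds. So for $k\ge n$, the relation $\approx_k$ equals $\approx$ and has at most $n$ classes. Then $\mathrm{Explore}(\approx_k,k)$ yields an exact graph, in which $L_A=L(\pi)$ for all $\pi\in A$. The net is non-preemptive, so the test in step 2 succeeds.

**Part 4.** The finitely many sets $K_w$ partition $K_0$ into finitely many nonempty definable sets, on each of which $L(\pi)$ is constant. Each has a rational point. It thus suffices to prove that $L(\pi)$ is regular for rational $\pi$.

Build a timed automaton whose locations are the finitely many markings reachable under $\pi$. It has a clock $y_u$ for each transition, reset whenever $u$ starts. Each firing of an active $t$ between two locations gives an edge, guarded by $y_t\ge a_t$ and by $y_u\le b_u$ for all active $u$.

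The timing constraints along a path $w$ are exactly $\Sigma_w$. By Lemma 3 and induction on $|w|$, the untimed language of the automaton is $L(\pi)$. It is regular by [17], so (c) holds. ∎

### A.5 Proof of Corollaries 2 and 3

**Corollary 2.** On each cell $A$, the language is $L_A$, so it suffices to decide each property cell by cell. The marking $M_w$ is an affine function of the letter counts of $w$. By Parikh's theorem, the reachable markings are effectively Presburger-definable, which proves part 1.

For part 2, fix $\pi\in A$. We claim that an infinite word is fired by a run if all its prefixes are in $L_A$. Each timing constraint bounds a finite sum of delays above by some $b_u$, or below by some $a_t$. Capping every delay at $a=\max_ta_t$ preserves these constraints. They are closed conditions, so compactness of $[0,a]^{\mathbb N}$ proves the claim.

The infinite firing sequences are thus the infinite paths of the automaton of Lemma 2 for $L_A$. For large $c$, its states determine the marking atoms, and finite-state LTL model checking applies. ∎

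**Corollary 3.** Run Fold with $K_0$ replaced by $\{\pi_0\}$. It terminates by Theorem 3(4), and gives an automaton for $L(\pi_0)$. Apply Theorem 2 to this language and the original net. ∎

### A.6 Proof of Theorem 4

**Part 1.** We use Post's correspondence problem over $\{1,2\}$, whose unsolvable instances are not recursively enumerable. From an instance we build a net in which a transition $G$ can fire iff the instance is solvable, and whose language is regular otherwise. A procedure as in the statement would then semi-decide unsolvability. Capital letters in this proof are local names.

*Programs as nets.* A program has locations and *timers*. Each location specifies a set of running timers. Each edge is either free or labeled by a timer. The net has a place for each location, with one control token in total, and the following transitions.

- A timer $S$ moves a token from its own initially marked place $r_S$ to a place $d_S$. It is inhibited by every location where it does not run, and by every place $d_{S'}$.
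- An edge moves the control token and has interval $[0,\infty)$. A free edge is inhibited by every $d_S$. An edge labeled $S$ also moves the token from $d_S$ back to $r_S$.

This net is 1-safe. Firing $S$ resets its clock and freezes all timers until an edge labeled $S$ is taken. If the location has no such edge, the net is dead, and we say that $S$ *aborts*.

Write $\langle R;S\rangle$ for a location with running set $R$ and a single outgoing edge labeled $S$, using $*$ for a free edge. The timers are as follows.

| Timers | Interval |
|---|---|
| $X,Y,B,C,D,H$ | $[1,1]$ |
| $E$ | $[1/4,1/4]$ |
| $O$ | $[0,0]$ |
| $G$ | $[2,2]$ |
| $V,W$ | $[0,2]$ |

*Halving.* Suppose the clock of $A$ is $z\in(0,1)$, and those of $A',B,C$ are $0$. Define
$$\mathrm{Half}(A,A')=\langle\{A,A',B\};*\rangle\ \langle\{A,C\};A\rangle\ \langle\{B,C\};B\rangle\ \langle\{C,O\};C\rangle .$$
The timers run in the first two locations for durations satisfying $\delta_1+\delta_2=1-z$. The last two locations can be passed iff $\delta_1=\delta_2$. So the block can always be completed. It then leaves $(1-z)/2$ in $A'$, and $0$ in $A,B,C$.

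The possible aborts are exactly $A$ in the first location, $C$ in the third, and $O$ in the fourth. They do not depend on $z$.

*Digits.* For $A\in\{X,Y\}$ and $e\in\{1,2\}$, the block $\mathrm{Digit}(A,e)$ is $\mathrm{Half}(A,D)\,\mathrm{Half}(D,A)$, followed by $\langle\{A,E\};E\rangle$ if $e=2$. It maps $z\in[1/4,2/3)$ to $(z+e)/4\in[1/4,2/3)$. No abort is possible in the added location.

The program begins with $\langle\{X,Y,E\};E\rangle$, which sets both $X$ and $Y$ to $1/4$. Using free edges from locations with no running timer, it then chooses a nonempty sequence of pairs of the instance. For each pair, it applies the digits of the first word to $X$ and those of the second to $Y$.

Digits $e_1\cdots e_n$ produce the base-4 number $0.e_n\cdots e_11$. So the resulting clock values $x$ and $y$ are equal iff the chosen sequence is a solution.

*Comparison.* Define
$$\mathrm{Read}(A,R)=\langle\{A,H\}\cup R;A\rangle\ \langle\{A,H\};H\rangle .$$
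This block restores the value $z$ of $A$, returns $H$ to $0$, and adds $1-z$ to the clocks in $R$. The program ends with
$$\mathrm{Read}(X,\{G,V\})\ \mathrm{Read}(X,\{V\})\ \mathrm{Read}(Y,\{G,W\})\ \mathrm{Read}(Y,\{W\})\ \langle\{G,V,W\};G\rangle .$$
On entering the last location, the clocks of $G,V,W$ are $2-x-y$, $2-2x$ and $2-2y$, all below $2$. Hence $G$ can fire iff $x+y\le2x$ and $x+y\le2y$, that is, iff $x=y$. In this final part, $V$ and $W$ can abort wherever they run, and no other timer can.

Thus every control path up to the firing of $G$ is feasible, and the possible aborts depend only on the location. If the instance is unsolvable, $G$ never fires and the language is regular.

**Part 2.** By Matiyasevich's theorem, it is undecidable whether a system of linear equations and product equations $\lambda_k=\lambda_i\lambda_j$ has a solution in $\mathbb N$. By adding $\lambda_0=1$ and the equations $\lambda_i=\lambda_i\lambda_0$, we may assume that every unknown is the first factor of some product. Take the unknowns as nonnegative real parameters.

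The net has one control token, initially in a place $q$. For each product equation $e:\lambda_k=\lambda_i\lambda_j$, it has a cycle
$$q\xrightarrow{[0,0]}p_e\xrightarrow{[1,1]}p'_e\xrightarrow{[\lambda_j,\lambda_j]}q .$$
It also has two observer transitions $o_e$ and $o'_e$. Each has interval $[0,\infty)$, its own marked input place, and no output. The observer $o_e$ is inhibited by every control place except $p_e$, and $o'_e$ by every control place except $p'_e$. The net is 1-safe.

By induction, every firing domain leaves the parameters unconstrained and is a product of intervals, each equal to $J(u)$ or $[0,b_u]$. Indeed, firing an observer changes the interval of the current control transition to $[0,b_u]$. Firing a control transition leaves the remaining observers at $[0,\infty)$ and gives the next control transitions their static intervals. So the state-class graph is finite.

Consider a run that returns to $M_0$ after $n_e$ traversals of each cycle $e$. The numbers $n_e\in\mathbb N$ are arbitrary, and no observer has fired. The clocks of $o_e$ and $o'_e$ are therefore $n_e$ and $n_e\lambda_j$.

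Require $M=M_0$, the linear equations, and $x_{o_e}=\lambda_i\wedge x_{o'_e}=\lambda_k$ for every $e$. Some valuation and reachable state satisfy this constraint iff the system has a solution in $\mathbb N$. ∎
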